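# Optimal Regret of Tree-Based Contextual Bandits Under Local Differential Privacy: A Private Zooming Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Zhou, Qiu and Wu proposed a locally private contextual bandit that recommends medical records stored in a tree. We study its regret when the context, the record and the feedback are all private. The mean feedback is assumed Lipschitz in a $d$-dimensional context and weakly Lipschitz on a record tree of bounded branching. We give one algorithm with an instance-dependent regret bound for every privacy level $\varepsilon$ and for adaptively chosen contexts. If the near-optimality dimension is $d_0$, which the algorithm need not know, its expected regret over $T$ rounds is**

$$O\Big(T^{1-\frac1{d+d_0+2}}+T(\sigma^2/T)^{\frac1{2d+d_0+2}}\Big),\qquad \sigma^2=\frac{e^\varepsilon}{(e^\varepsilon-1)^2},$$

**with no logarithmic factor. When the records form a cube, this rate, capped at $T$, is minimax optimal up to constants. If moreover $d_0>0$, the algorithm is minimax optimal up to constants for each distribution of i.i.d. contexts separately. Finally, for fixed $\varepsilon$ and each suitably normalized Lipschitz instance on a cube, we determine the upper growth exponent of the local minimax regret. It is governed by a private zooming dimension, which the usual zooming dimension does not determine.**

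***Index Terms*—Contextual online learning, local differential privacy, minimax regret, near-optimality dimension, zooming.**

## I. Introduction

### A. Motivation

A diagnosis support system should adapt its advice to each patient without collecting that patient's data. Liu *et al.* [1] model this task as a contextual bandit with a tree of records under local differential privacy (LDP). Their main result, Theorem 3 of [1], bounds the regret in terms of the context dimension and a near-optimality dimension. Four issues remain.

1) *Scope of privacy:* The learner in [1] sees the context and perturbs only the record.
2) *Large record sets:* The bound in [1] grows with the number of records being randomized. The private bounds in [2]–[4] grow with the total number of arms, even if few arms are competitive.
3) *Uneven arrivals:* Some groups of patients are rare, and arrivals may react to past recommendations. A private learner cannot even count a group exactly.
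4) *Optimality:* No lower bound accompanies [1], and the order stated there cannot hold uniformly under its assumptions (Remark 4). Our theorem therefore replaces that bound, rather than lowering its exponent.

### B. Contributions

Throughout, the mean feedback is Lipschitz in the context and weakly Lipschitz on a tree of bounded branching. Let $K_B$ be the number of near-optimal tree nodes for a context cell $B$.

1) We give an $\varepsilon$-LDP algorithm whose regret is bounded by an explicit sum over cells, for adaptively chosen contexts (Theorem 2). It knows neither the numbers $K_B$ nor the frequencies of the cells.
2) For a cube of records, we show that the privacy cost at a given resolution is governed by $\sum_B\sqrt{K_B}$, whereas the non-private cost is governed by $\sum_BK_B$. For fixed $\varepsilon$, this gives the upper growth exponent of the local minimax regret around every $\frac14$-Lipschitz instance with values in $[\frac14,\frac12]$ (Theorem 3).
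3) For a cube of records, we find the minimax regret up to constants for all $T$, $\varepsilon$ and $d_0$. For $d_0>0$ we also find it for every distribution of i.i.d. contexts (Theorem 4).

Section II reviews earlier work and Section III gives the model. Section IV contains the algorithm and all proofs. Section V gives examples, Section VI discusses limitations, and Section VII concludes.

## II. Related Work

Zooming and near-optimality dimensions come from Kleinberg *et al.* [5] and Bubeck *et al.* [6]. Without privacy, Slivkins [7] obtains regret $O(T^{1-1/(d_z+2)}\log T)$, where $d_z$ is the contextual zooming dimension. Perchet and Rigollet [8] combine successive elimination with adaptive context bins, and our algorithm has this outline.

Under LDP, the doubling of the context dimension was found for classification by Berrett and Butucea [9]. For Lipschitz contextual bandits with finitely many arms, Chen and Rakhlin [2] obtain the rate $\tilde\Theta(\varepsilon^{-1/(d+1)}T^{(2d+1)/(2d+2)})$, up to a polynomial in the number of arms. Ma *et al.* [3] treat finitely many arms and i.i.d. contexts with density bounded above and below, and they exploit a margin condition. Chen *et al.* [10] study private pricing, where strong concavity gives different rates.

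The closest result is due to Richard [4]. With $S$ contexts and $A$ arms, he shows that the minimax regret is $\min\{T,\sqrt{SAT}+\sigma S\sqrt{AT}\}$ up to constants and a factor $\sqrt{\log A}$. On a uniform grid this yields our rate with the full dimension of the record space in place of $d_0$, and with an extra logarithmic factor. As in [4], we publish one sampled action for each group of contexts and binarize the feedback. To our knowledge, no earlier bound for private contexts adapts to the near-optimal set.

We also use local hashing from Wang *et al.* [11], the Tsallis potential [12], [13], and confidence levels that depend on the remaining budget, as in MOSS [12]. The lower bounds use the change of measure of [14] and LDP contraction [15], [16], combined as in [4].

## III. System Model

### A. Context Model

Contexts lie in $[0,1]^d$, $d\ge1$, with the supremum norm $\|\cdot\|$. Let $\mathcal B_h$ be the partition into dyadic cells of side $2^{-h}$. A cell $B$ has side $r_B$ and center $x_B$.

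### B. Record Selection Model

Let $\mathcal R$ be the set of records.

*Assumption 1 (Record tree):* For each $h\ge0$ there is a finite partition $\mathcal V_h$ of $\mathcal R$ into nodes. Each node of $\mathcal V_h$ is a union of at most $b$ nodes of $\mathcal V_{h+1}$, its children. Each node $v$ has a fixed representative $a_v\in v$.

The mean feedback is $\mu(x,a)\in[0,1]$. We assume that $\mu^*(x)=\max_a\mu(x,a)$ is attained, and put $\Delta(x,a)=\mu^*(x)-\mu(x,a)$.

*Assumption 2 (Lipschitz conditions):* We have $|\mu(x,a)-\mu(x',a)|\le\|x-x'\|$. If $a,a'$ lie in one node of $\mathcal V_h$, then $\Delta(x,a')\le2\Delta(x,a)+2^{-h}$.

The second condition follows from the weak Lipschitz condition of [6], which is how we read Assumption 2 of [1]. Other known constants are handled by rescaling the feedback and relabeling the levels of the tree.

### C. Workflow Under LDP

In round $t\le T$, a context $x_t$ is chosen, possibly as a function of all earlier rounds. Without seeing it, the server uses past messages and fresh randomness to publish a policy and a channel $\mathcal M_t$. The patient's device applies the policy to get a record $a_t$ and observes $y_t\in[0,1]$ with conditional mean $\mu(x_t,a_t)$. It sends a message drawn from $\mathcal M_t(\cdot\mid x_t,a_t,y_t)$.

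The system is $\varepsilon$-LDP if
$$\mathcal M_t(\cdot\mid x,a,y)\le e^\varepsilon\mathcal M_t(\cdot\mid x',a',y')$$
for all pairs of triples. Put $\sigma=e^{\varepsilon/2}/(e^\varepsilon-1)$. We allow $\varepsilon=\infty$, meaning no privacy and $\sigma=0$. The blockchain and edge layers of [1] do not enter the regret, so we omit them.

### D. Recommendation Problem

The regret is $R_T=\mathbb E\sum_{t\le T}\Delta(x_t,a_t)$. For $B\in\mathcal B_h$ and $v\in\mathcal V_h$, write $\Delta_B(v)=\Delta(x_B,a_v)$. By Assumption 2,
$$|\Delta(x,a_v)-\Delta_B(v)|\le r_B\qquad(x\in B).\tag{1}$$
Define
$$K_B=\#\{v\in\mathcal V_h:\Delta_B(v)\le32r_B\},\qquad \bar K_B=\sum_{B'\supseteq B}\frac{r_B}{r_{B'}}K_{B'}.$$
We have $K_B\ge1$, and $K_B=|\mathcal V_0|$ for the whole cube. The instance has *near-optimality dimension $d_0$ with constant $K_*$* if $K_B\le K_*r_B^{-d_0}$ for all $B$.

Let $n_B$ be the number of rounds with $x_t\in B$, and $\bar n_B=\mathbb En_B$. The cost of resolving $K$ nodes to accuracy $r$ will be
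$$\Lambda(K,r)=K/r+\sigma\sqrt{KT}.$$

## IV. Proposed Algorithm

### A. Algorithm Descriptions

The algorithm is a cascade of elimination *runs*, in which later runs use higher confidence. A patient reaches a later run only where the earlier runs have finished. Wrong eliminations are thus revisited where traffic is heavy, and no union bound over $T$ is needed.

Let $M\ge1$ be a large constant depending only on $d$ and $b$. Put $N_0=\Lambda(|\mathcal V_0|,1)$. Run $k\ge0$ has cap $Z_k=e^kN_0$ and consists of *tasks*. A task $(k,B)$, with $B\in\mathcal B_h$ and $r=r_B$, has candidates $A\subseteq\mathcal V_h$ and a weight $\kappa\ge|A|$. Its size, confidence and quota are
$$N=\Lambda(\kappa,r)/r\le Z_k,\qquad \ell=M\ln(eZ_k/N),\qquad Q=\ell N.$$
Note that $Q\le MZ_k$. The root task of a run has $B=[0,1]^d$, $A=\mathcal V_0$ and $\kappa=|\mathcal V_0|$.

**Algorithm 1: The cascade.** Initially only the root of run 0 is open. Each round proceeds as follows.

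1. Each open task publishes one candidate.
2. The device finds the first run that has not *released* a cell containing $x_t$. In that run it finds the open task $J_t$ whose cell contains $x_t$. This task *serves* the patient, who receives the representative of its published candidate.
3. The device sends the message described below, and every open task updates by Algorithm 2.
4. When a task $(k,B)$ closes with survivors $S$, let $A'$ be the set of children of $S$. Put $\kappa'=|A'|+\kappa/2$ and $N'=\Lambda(\kappa',r/2)/(r/2)$.
   - If $N'\le Z_k$, open a task with $A'$ and $\kappa'$ on each of the $2^d$ children of $B$.
   - Otherwise run $k$ releases $B$. The root of run $k+1$ opens if it has not done so before.

The open and released cells of a run partition the cube, so $J_t$ is well defined. Since $\kappa/2\le\kappa'\le(b+1)\kappa$,
$$\sqrt2\,N\le N'\le4(b+1)N.\tag{2}$$
Hence a child task has quota at most $4(b+1)Q$, and run $k$ has depth at most $3k$.

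*The message.* Let $g=\lceil e^\varepsilon\rceil+1$ and $q=e^\varepsilon/(e^\varepsilon+g-1)$. For each open task $J$ and $y\in\{0,1\}$, the server publishes a fresh, independent, uniform symbol $H(J,y)\in\{1,\dots,g\}$. The device draws $\tilde y\sim\mathrm{Bernoulli}(y_t)$. It sends $z=H(J_t,\tilde y)$ with probability $q$, and otherwise a uniformly chosen different symbol. Task $J$ computes
$$\xi_y=\frac{\mathbb 1\{H(J,y)=z\}-1/g}{q-1/g},\qquad \hat I_t=\xi_0+\xi_1,\qquad \hat y_t=\xi_1.$$
If $\varepsilon=\infty$, the device reports $(J_t,\tilde y)$ and $\xi_y$ is the exact indicator.

**Algorithm 2: One task.** A task with $\kappa>T$ is *idle*: it publishes a fixed candidate and never closes. Any other task sets $V=Q+\sigma^2T$ and $\eta=1/(15\sqrt V)$. It starts from $G(v)=\hat w(v)=\hat n=0$ and repeats the following.

1. Put $p_t(v)=[\eta(\nu+G(v))]^{-2}$, where $\nu>-\min G$ makes these sum to one over $A$.
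2. Draw and publish $v_t$ from $\tilde p_t(v)=\big(1-\frac{|A|}{2\kappa}\big)p_t(v)+\frac1{2\kappa}$.
3. With $\hat\mu_t(v)=\hat y_t\mathbb 1\{v_t=v\}/\tilde p_t(v)$, add $\langle p_t,\hat\mu_t\rangle-\hat\mu_t(v)$ to $G(v)$. Add $\hat I_tp_t(v)$ to $\hat w(v)$, and add $\hat I_t$ to $\hat n$.
4. If $\hat n\ge Q$, close. A node *passes* if $G(v)\le10rQ$. Draw a *champion* $\hat v$ with probabilities proportional to $\max\{\hat w(v),0\}$. The survivors are the passing nodes and the champion.

Each node is compared with a bandit learner rather than with the empirical maximum, which avoids a factor $\log|A|$. The champion limits the damage when the best node fails the test.

### B. Privacy Analysis

Below, $C$ and $c$ denote positive constants depending only on $d$ and $b$. They do not depend on $M$ until $M$ is fixed in the proof of Theorem 2. For a given task $J$, let $I_t=\mathbb 1\{J_t=J\}$.

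*Theorem 1:* The algorithm is $\varepsilon$-LDP. Given the past, $x_t$ and the published candidates,
$$\mathbb E\hat I_t=I_t,\qquad \mathbb E\hat y_t=I_t\mu(x_t,a_{v_t}),\qquad \mathbb E\hat I_t^2+\mathbb E\hat y_t^2\le C(I_t+\sigma^2).$$
Also $|\hat y_t|\le5(1+\sigma)$ and $|\hat I_t|\le10(1+\sigma)$.

*Proof:* Given the published data, each symbol has probability between $qe^{-\varepsilon}$ and $q$, whatever the patient's triple. This proves privacy.

The event $H(J,y)=z$ has probability $q$ if $(J,y)=(J_t,\tilde y)$, and $1/g$ otherwise. This gives the means. Next,
$$q-\frac1g=\frac{(g-1)(e^\varepsilon-1)}{g(e^\varepsilon+g-1)},\qquad e^\varepsilon\le g-1\le2e^\varepsilon,\qquad g\ge3.$$
Therefore $|\xi_y|\le\frac92e^\varepsilon/(e^\varepsilon-1)\le5(1+\sigma)$. If $I_t=0$, then
$$\mathbb E\xi_y^2=\frac{(e^\varepsilon+g-1)^2}{(g-1)(e^\varepsilon-1)^2}\le\frac92\sigma^2.$$
If $I_t=1$, the bound on $|\xi_y|$ suffices. ∎

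*Remark 1:* The message is randomized response on at most $e^\varepsilon+2$ symbols. Its variance does not depend on the number of records.

### C. Regret Analysis

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. We use Freedman's inequality [17]: a martingale started at zero, with increments bounded by $u$ and predictable variation at most $s$, ever reaches absolute value $z$ with probability at most $2\exp(-z^2/(2s+2uz/3))$. The filtration is chosen so that $x_t$, and hence $I_t$, is predictable.

Fix a task, and let $n$ be the running number of patients it has served. Let $\tau$ be the first round in which it closes, or $n\ge2Q$, or time ends. Then $n\le3Q$ up to $\tau$.

The task is *accurate* if $|\hat n-n|\le Q/2$ up to $\tau$; idle tasks count as accurate. An accurate task serves nobody after $\tau$, because $n\ge2Q$ would force it to close. A task *completes* if it is accurate and closes. It has then served at least $Q/2$ patients.

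Call a node *good* if $\Delta_B(v)\le2r$, and *bad* if $\Delta_B(v)>32r$. Put $\gamma=\min_{v\in A}\Delta_B(v)$, and define the *load* of the task as
$$F=Q\Big(r+\gamma+\frac1\kappa\sum_{v\in A}\Delta_B(v)\Big).$$

*Lemma 1:* Conditionally on the history when a task of run $k$ opens, the following hold.

(a) The task is inaccurate with probability at most $2e^{-cM(k+1)}$. The total number of patients it serves has $L^2$ norm at most $CQ$.

(b) Its expected regret up to $\tau$ is at most $CF$.

(c) If it completes, let $X$ be the mean of $\Delta_B(\hat v)$ over the draw of the champion. Otherwise let $X=0$. Then $\|X\|_2\le C(r+\gamma)$.

(d) For a good $v\in A$, the probability that the task completes and $v$ does not pass is at most $2e^{-c\ell}$.

(e) Suppose $A$ contains a good node. For a bad $v\in A$, the probability that the task completes and $v$ passes is at most $C/M$.

*Proof:* An idle task serves at most $T\le\kappa\le rQ$ patients and never completes, so all claims are immediate. Assume $\kappa\le T$. The definitions give
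$$\kappa V\le2(rQ)^2/\ell,\qquad \kappa(1+\sigma)\le rQ/\ell,\qquad \sum_{t\le\tau}(I_t+\sigma^2)\le3V.\tag{3}$$

*Counts.* Up to $\tau$, the martingale $\hat n-n$ has increments at most $C(1+\sigma)$ and variation at most $CV$. Since $Q\ge N_0\ge1+\sigma\sqrt T$, it reaches $Q/2$ in absolute value with probability at most $2e^{-cQ/N_0}$. With $u=N/N_0\in[1,e^k]$,
$$Q/N_0=Mu(1+k-\ln u)\ge M(1+\ln u)(1+k-\ln u)\ge M(k+1).$$
Throughout the life of the task, $\hat n\le Q+10(1+\sigma)\le11Q$. At the end of its life we therefore have $\mathbb En=\mathbb E\hat n\le11Q$ and $\mathbb E(n-\hat n)^2\le C(Q+\sigma^2T)\le CQ^2$. Since $n\le11Q+|n-\hat n|$, this proves (a).

*Concentration.* From now on, all sums and statistics are stopped at $\tau$. Put $\Delta_t(v)=\Delta(x_t,a_v)$ and
$$\bar G(v)=\sum_tI_t\big(\Delta_t(v)-\langle p_t,\Delta_t\rangle\big).$$
We have $\tilde p_t\ge\frac12(p_t+1/\kappa)\ge\sqrt{p_t/\kappa}$. By Theorem 1, $G(v)-\bar G(v)$ is a martingale with increments at most $C\kappa(1+\sigma)$ and variation at most $C\kappa V$. By (3),
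$$\mathbb P\{|G(v)-\bar G(v)|>rQ\}\le2e^{-c\ell},\qquad \|G(v)-\bar G(v)\|_2\le CrQ.\tag{4}$$

*The learner.* Consider the potential
$$\Phi(G)=\min_{\nu>-\min G}\Big\{\nu+\eta^{-2}\sum_{v}\frac1{\nu+G(v)}\Big\}.$$
Its minimizer is the $\nu$ in Algorithm 2. Also $\Phi(0)=2\sqrt{|A|}/\eta$, and $\Phi(G)\ge-G(v)$ for all $v$.

Put $z_v=\eta\sqrt{p_t(v)}\,\hat\mu_t(v)$. As $\kappa\le\min\{Q,T\}$, we have
$$|z_v|\le5\eta\sqrt\kappa(1+\sigma)\le5\eta\sqrt{2V}\le\tfrac12.$$
Evaluate the updated potential at $\nu-\langle p_t,\hat\mu_t\rangle$, and use $(1-z)^{-1}\le1+z+2z^2$. The linear terms cancel, so $\Phi$ increases by at most
$$\omega_t=\frac2\eta\sum_v\sqrt{p_t(v)}\,z_v^2.$$
At most one $z_v$ is nonzero, so $0\le\omega_t\le1/(2\eta)$. The conditional mean of $\omega_t$ is at most $C\eta(I_t+\sigma^2)\sum_v\sqrt{p_t(v)}$. These means sum to at most $C\sqrt{\kappa V}$, and so the conditional variances sum to at most $C\kappa V$. Thus $W=\Phi(0)+\sum_t\omega_t$ satisfies
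$$-G(v)\le W\ \text{ for all }v,\qquad \|W\|_2\le C\sqrt{\kappa V}\le CrQ/\sqrt\ell.\tag{5}$$

Let $Y=\sum_tI_t\langle p_t,\Delta_t\rangle$, and let $u\in A$ attain $\gamma$. Then
$$Y=\sum_tI_t\Delta_t(u)-\bar G(u)\le3Q(\gamma+r)+W+|G(u)-\bar G(u)|.$$
Hence $\|Y\|_2\le CQ(r+\gamma)$. The uniform part of $\tilde p_t$ adds regret at most $\frac{3Q}{2\kappa}\sum_v(\Delta_B(v)+r)$. This proves (b).

*The champion.* Put $w(v)=\sum_tI_tp_t(v)$ and $D_w=\sum_v|\hat w(v)-w(v)|$. Orthogonality of martingale increments gives $\mathbb E\sum_v(\hat w(v)-w(v))^2\le CV$. So $\|D_w\|_2\le C\sqrt{\kappa V}\le CrQ$.

At closing, $\sum_v\max\{\hat w(v),0\}\ge\hat n\ge Q$. Since gaps are at most one, (1) gives $X\le(Y+3rQ+D_w)/Q$. This proves (c).

*The test.* A good node has $\bar G(v)\le9rQ$, so (4) gives (d). Now let $u$ be good and $v$ bad. On completion, (1) gives $\bar G(v)-\bar G(u)\ge28r\cdot Q/2$. If $W\le rQ$ and both deviations in (4) are at most $rQ$, then $G(v)\ge11rQ$. By (4), (5) and Chebyshev's inequality, these conditions fail with probability at most $C/\ell\le C/M$. This proves (e). ∎

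We next follow the optimal records through a run. For a task $(k,B)$ at depth $h$, put $m=\lfloor2\log_2(Z_k/N)\rfloor$. By (2), $m$ drops by at least one from parent to child, so descendants have depth at most $h+m$. Also
$$\ell\ge M(m+1)/3.\tag{6}$$

Fix an optimal record $a^*(x)$ for each $x$. The *anchors* of the task are the centers of the subcells of $B$ of depths $h,\dots,h+m$. Its *anchor nodes* are the nodes of $\mathcal V_h$ containing $a^*(x)$ for some anchor $x$. There are at most $2^{dm+1}$ of them, and they are good by Assumption 2 and (1).

Root tasks are *sound*. A sound task *errs* if it completes and some anchor node does not pass. The children of a sound task that completes without erring are sound. A child's anchors are anchors of its parent, so by induction a sound task has all its anchor nodes in $A$. In particular, $\gamma\le2r$ for a sound task.

By Lemma 1(d) and (6), for large $M$, a sound task satisfies
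$$\mathbb P\{\text{it errs}\mid\text{history at opening}\}\le2^{dm+2}e^{-c\ell}\le e^{-c'\ell}\le N/Z_k,\tag{7}$$
where $c'=c/2$.

Put $\bar N_B=\Lambda(\bar K_B,r_B)/r_B$. It equals $N_0$ for the whole cube, and grows by a factor of at least $\sqrt2$ from parent to child.

*Lemma 2:* Let $N_{k,B}$ be the size of task $(k,B)$ if it opens and is sound, and zero otherwise. For large $M$, $\|N_{k,B}\|_2\le C\bar N_B$.

*Proof:* Let $B_0\supset\dots\supset B_h=B$ be the chain of cells above $B$. Let $\alpha_j$ and $\kappa_j$ be the number of candidates and the weight of $(k,B_j)$, set to zero unless that task is sound. Let $U_j$ count its bad passing nodes, set to zero unless it is sound and completes.

We have $U_j\le\alpha_j$, so Lemma 1(e) gives $\mathbb EU_j^2\le(C/M)\mathbb E\alpha_j^2$. Since $\alpha_{j+1}\le b(K_{B_j}+1+U_j)$, for large $M$,
$$\|\alpha_{j+1}\|_2\le2bK_{B_j}+\tfrac14\|\alpha_j\|_2,\qquad \|\kappa_{j+1}\|_2\le\|\alpha_{j+1}\|_2+\tfrac12\|\kappa_j\|_2.$$
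Starting from $\alpha_0=\kappa_0\le K_{B_0}$, these recursions give $\|\kappa_h\|_2\le C\sum_j2^{j-h}K_{B_j}=C\bar K_B$. Finally, $\|\sqrt{\kappa_h}\|_2\le\|\kappa_h\|_2^{1/2}$. ∎

Call a task *regular* if all its strict ancestors completed. A regular task is either sound or descends from a task that erred.

*Lemma 3:* For large $M$, $\ \mathbb E\sum_{\text{regular}}F\le C\,\mathbb E\sum_{\text{sound}}rQ$.

*Proof:* Let $F^+$ be the total load of the children of a task if it completes, and zero otherwise. If $B'$ is a child of $B$ and $v'$ is a child of $v$, then Assumption 2 and (1) give $\Delta_{B'}(v')\le2\Delta_B(v)+3r$. Also $\kappa'\ge\max\{|A'|,\kappa/2\}$, and $A'$ contains a child of the champion. Hence, on completion,
$$F^+\le CQ\Big(r+\Delta_B(\hat v)+\frac1\kappa\sum_{v\text{ passes}}\Delta_B(v)\Big).\tag{8}$$

Condition on the history at opening, and let $\tilde F$ be the mean of $F^+$ over the champion draw. By Lemma 1(c), every task satisfies $\|\tilde F\|_2\le C_1F$, for a constant $C_1\ge2$ independent of $M$. For a sound task, (8) and Lemma 1(c), (e) give
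$$\mathbb EF^+\le CrQ+(C/M)F\le CrQ+F/4.\tag{9}$$

Iterate the bound $\mathbb EF^+\le C_1F$ over at most $m$ generations. Given the history when a task closes, the expected total load of its regular descendants is then at most $C_1^mF^+$. Whether a task errs is decided before the champion is drawn. So by Cauchy–Schwarz, (7) and (6), the expected load that a sound task creates by erring is at most
$$C_1^m\,\mathbb E[\tilde F\,\mathbb 1\{\text{errs}\}]\le C_1^{m+1}e^{-c'\ell/2}F\le F/4.$$

Let $L_s$ and $L_u$ be the expected total loads of the sound tasks and of the other regular tasks. Both are finite, since at most one run opens per round. We have just shown that $L_u\le L_s/4$. A root has $F\le3rQ$, so summing (9) gives $L_s\le C\,\mathbb E\sum_{\text{sound}}rQ+L_s/4$. ∎

*Theorem 2 (Main bound):* Under Assumptions 1 and 2, for every $T$, every $\varepsilon\in(0,\infty]$ and every adaptive choice of contexts, the algorithm satisfies
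$$R_T\le C\sum_B\min\Big\{\bar n_Br_B,\ \Lambda_B\ln^2\Big(e+\frac{\bar n_Br_B}{\Lambda_B}\Big)\Big\},\qquad \Lambda_B=\frac{\bar K_B}{r_B}+\sigma\sqrt{\bar K_BT}.\tag{10}$$
The sum is over all dyadic cells, and $C$ depends only on $d$ and $b$.

*Proof:* If $T\le N_0$, the term of the whole cube equals $T$ and there is nothing to prove. Assume $T>N_0$. That term is then at least $cN_0\ln^2(e+T/N_0)$.

*Step 1: inaccurate runs.* Let $\Omega_k$ be the event that some task of run $k$ is inaccurate. The run has at most $2^{3dk+1}$ possible tasks. Using Lemma 1(a), fix $M$ so large that all earlier requirements hold and
$$\mathbb P(\Omega_k)\le2^{-6dk}e^{-4(k+1)}\quad\text{for all }k.$$
The number of patients served by run $k$ has $L^2$ norm at most $C2^{3dk}Z_k$. By Cauchy–Schwarz, the expected regret of run $k$ on $\Omega_k$, summed over $k$, is at most $CN_0$.

Outside $\Omega_k$, every task of run $k$ is regular and serves nobody after its time $\tau$. Apply Lemma 1(b) and Lemma 3, and charge each non-root sound task to its parent. This gives
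$$R_T\le CN_0+C\,\mathbb E\sum_{\text{roots}}Q+C\sum_Br_B\sum_k\mathbb E[Q_{k,B}\mathbb 1_{\Gamma_{k,B}}].\tag{11}$$
Here $Q_{k,B}$ is the quota of $(k,B)$, and $\Gamma_{k,B}$ is the event that this task is sound and completes.

*Step 2: roots.* By (2), a task of run $k-1$ whose cell is released has size at least $cZ_k$. Outside $\Omega_{k-1}$, it has served at least $cZ_k$ patients. So run $k\ge1$ opens only if $T\ge cZ_k$ or $\Omega_{k-1}$ occurs. Its root has quota $M(k+1)N_0$. The first two terms of (11) are therefore at most $CN_0\ln^2(e+T/N_0)$.

*Step 3: late runs rarely complete a cell.* We claim that
$$\mathbb P(\Gamma_{k,B})\le C(\bar n_B+\bar N_B)/Z_k.\tag{12}$$
For $k=0$ this is trivial, because $\bar N_B\ge Z_0$. For $k\ge1$, first note that $\mathbb P(\Omega_{k-1})\le e^{-k}\le\bar N_B/Z_k$.

On $\Gamma_{k,B}\setminus\Omega_{k-1}$, the task served a patient, so run $k-1$ released a cell $B'$ meeting $B$. There are two cases.

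- If $B'\subseteq B$, then $n_B\ge cZ_k$ by Step 2. Markov's inequality bounds the probability of this by $C\bar n_B/Z_k$.
- Otherwise $B'\supsetneq B$. Then for some $B''\supseteq B$, the task $(k-1,B'')$ is sound and either has size at least $cZ_k$ or errs. For fixed $B''$, Lemma 2, Markov's inequality and (7) bound this probability by $C\bar N_{B''}/Z_k$. The sum over $B''$ is at most $C\bar N_B/Z_k$.

This proves (12).

*Step 4: summing over runs.* Distinct tasks serve distinct patients, so
$$\sum_kQ_{k,B}\mathbb 1_{\Gamma_{k,B}}\le2n_B.$$
This gives the first entry of the minimum in (10).

For the second entry, the runs with $Z_k\le\bar N_B$ contribute at most $\sum_kMZ_k\le C\bar N_B$. For the other runs, the inequality $N\ln(e\bar N_B/N)\le\bar N_B$ gives
$$Q_{k,B}\le M\big(N_{k,B}\ln(Z_k/\bar N_B)+\bar N_B\big)\quad\text{on }\Gamma_{k,B}.$$
By Cauchy–Schwarz, Lemma 2 and (12), these runs contribute at most
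$$C\bar N_B\sum_{k:Z_k>\bar N_B}\Big(1+\ln\frac{Z_k}{\bar N_B}\Big)\min\Big\{1,\sqrt{\frac{\bar n_B+\bar N_B}{Z_k}}\Big\}\le C\bar N_B\ln^2\Big(e+\frac{\bar n_B}{\bar N_B}\Big).$$
Since $r_B\bar N_B=\Lambda_B$, inserting both bounds in (11) proves (10). ∎

The logarithm in (10) is local to a cell, and it disappears on summation when the counts grow polynomially. We use that, for $0<\vartheta<1$,
$$\min\{z,\Lambda\ln^2(e+z/\Lambda)\}\le C_\vartheta\,\Lambda^{1-\vartheta}z^\vartheta.\tag{13}$$

*Corollary 1:* In the setting of Theorem 2, suppose that for some $d_1\ge d$, $d_2\ge2d$ and all $h$,
$$\sum_{B\in\mathcal B_h}K_B\le A_12^{hd_1},\qquad \Big(\sum_{B\in\mathcal B_h}\sqrt{K_B}\Big)^2\le A_22^{hd_2}.$$
Then
$$R_T\le CT\rho,\qquad \rho=\max\big\{(A_1/T)^{1/(d_1+2)},\ (A_2\sigma^2/T)^{1/(d_2+2)}\big\}.$$
For near-optimality dimension $d_0$, one may take $A_1=A_2=K_*$, $d_1=d+d_0$ and $d_2=2d+d_0$.

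*Proof:* Put $r=2^{-h}$. A cell of depth $j$ has $2^{d(h-j)}$ descendants of depth $h$. Summing geometric series gives
$$\sum_{\mathcal B_h}\bar K_B\le2A_1r^{-d_1},\qquad \sum_{\mathcal B_h}\sqrt{\bar K_B}\le4\sqrt{A_2}\,r^{-d_2/2}.$$
For $r\ge\rho$, it follows that $\sum_{\mathcal B_h}\Lambda_B\le6Tr(\rho/r)^2$. Since $\sum_{\mathcal B_h}\bar n_B=T$, (13) with $\vartheta=1/4$ and Hölder's inequality bound level $h$ of (10) by $CT\rho\sqrt{\rho/r}$. For $r<\rho$, the level contributes at most $Tr$. Both series sum to $O(T\rho)$. ∎

*Remark 2:* The algorithm uses only $T$, $\varepsilon$, $d$ and the tree. It attains Corollary 1 for all admissible $A_1,A_2,d_1,d_2$ at once.

### D. Optimality Analysis

Now let $\mathcal R=[0,1]^D$ with the supremum norm and its dyadic tree, with cube centers as representatives. Any $[0,1]$-valued function that is 1-Lipschitz in each of its two arguments satisfies Assumption 2. Constants may now also depend on $D$. The lower bounds use Bernoulli feedback and i.i.d. contexts with a law $P$, which the server may know.

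*Lemma 4:* There is an absolute constant $\theta_0>0$ with the following property. Let $\mu$ take values in $[\frac14,\frac12]$. For finitely many indices $i$, take:

- disjoint context sets $U_i$, and functions $s_i:U_i\to[0,r_i]$ with $\lambda_i=\int_{U_i}s_i\,dP$;
- disjoint record sets $O_{i1},\dots,O_{iL_i}$, where $L_i\ge2$.

For each $\mathbf j=(j_i)$ with $1\le j_i\le L_i$, let $\mu_{\mathbf j}$ take values in $[\frac14,\frac34]$, equal $\mu$ outside $\bigcup_iU_i$, and depend only on $j_i$ on $U_i$. Suppose that for $P$-almost every $x\in U_i$,
$$0\le\mu_{\mathbf j}(x,a)-\mu(x,a)\le33s_i(x)\mathbb 1\{a\in O_{ij_i}\},\qquad \mu_{\mathbf j}^*(x)\ge\mu^*(x)+s_i(x).$$
If $T\lambda_i\le\theta_0\Lambda(L_i,r_i)$ for all $i$, then every $\varepsilon$-LDP algorithm has regret at least $\frac T4\sum_i\lambda_i$ for some $\mathbf j$.

*Proof:* Fix $i$ with $\lambda_i>0$, and fix all coordinates of $\mathbf j$ except $j_i$. Let $\mathbb P_j$ be the law of the server's transcript when $j_i=j$. Let $\mathbb P_0$ be its law when $\mu$ is used on $U_i$.

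Condition on the transcript before message $t$, which fixes the policy $\pi_t$ and the channel. Let $m_j$ and $m_0$ be the two laws of the message. Data processing and the Bernoulli divergence bound give
$$\sum_j\mathrm{KL}(m_0\|m_j)\le C\int_{U_i}s_i^2\,dP\le Cr_i\lambda_i.$$

For a second bound, let $\delta_j$ be the increase in mean feedback under $P$ and $\pi_t$. Then $\sum_j\delta_j\le33\lambda_i$. We can write $m_j-m_0=\delta_j(q_1-q_0)$, where $q_y$ is a mixture of the laws $\mathcal M_t(\cdot\mid x,a,y)$. The densities of $q_0$, $q_1$ and $m_j$ have pairwise ratios at most $e^\varepsilon$. Hence $|q_1-q_0|\le(e^\varepsilon-1)m_j$ and $\int|q_1-q_0|\le2(1-e^{-\varepsilon})$. It follows that
$$\mathrm{KL}(m_0\|m_j)\le\delta_j^2\int\frac{(q_1-q_0)^2}{m_j}\le\frac{2\delta_j^2}{\sigma^2}.$$

Write $\Lambda=\Lambda(L_i,r_i)$, and note that $\min\{r_i\Lambda,\Lambda^2/(\sigma^2T)\}\le4L_i$. For $\theta_0\le1$, the chain rule gives
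$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le CT\min\{r_i\lambda_i,\lambda_i^2/\sigma^2\}\le C\theta_0L_i.$$
Choose $\theta_0$ so that the right side is at most $L_i/8$.

The quantities
$$f_j=\frac1{T\lambda_i}\sum_t\int_{U_i}s_i(x)\,\pi_t(O_{ij}\mid x)\,P(dx)$$
are nonnegative functions of the transcript, with $\sum_jf_j\le1$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_jf_j$ over $j$ is at most $\frac12+\frac14$. Under $\mathbb P_j$, the regret on $U_i$ is at least $T\lambda_i(1-\mathbb E_jf_j)$. Average over $\mathbf j$ and sum over $i$. ∎

For an instance $\mu$, let $\mathcal N(\mu)$ be the set of instances that satisfy Assumption 2 and add one peak per context:
$$\mu'(x,a)=\max\{\mu(x,a),\ w(x)-\|a-a(x)\|\}$$
for some functions $w(\cdot)$ and $a(\cdot)$. A node that is near-optimal for $\mu'$ is either near-optimal for $\mu$ or has its center within $32r_B$ of $a(x_B)$. So
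$$K_B(\mu')\le K_B(\mu)+66^D.\tag{14}$$

Let $\mathfrak R_T(\mu)$ be the minimax regret of $\varepsilon$-LDP algorithms over $\mu'\in\mathcal N(\mu)$ and all context laws. Define the *private zooming dimension*
$$d_\star=\limsup_{h\to\infty}\frac2h\log_2\sum_{B\in\mathcal B_h}\sqrt{K_B}.$$

*Theorem 3 (Each instance):* Let $\mu$ be $\frac14$-Lipschitz on $[0,1]^{d+D}$, with values in $[\frac14,\frac12]$. For all $T$, $\varepsilon$ and $h\ge8$,
$$\mathfrak R_T(\mu)\ge c\min\Big\{T2^{-h},\ 2^h\sum_{B\in\mathcal B_h}K_B+\sigma\sqrt T\sum_{B\in\mathcal B_h}\sqrt{K_B}\Big\}.\tag{15}$$
For fixed $\varepsilon<\infty$,
$$\limsup_{T\to\infty}\frac{\ln\mathfrak R_T(\mu)}{\ln T}=\frac{d_\star+1}{d_\star+2},$$
and Algorithm 1 attains this exponent without knowing $\mu$.

*Proof:* Put $r=2^{-h}$. Group the cells of $\mathcal B_h$ by their indices modulo 128. Choose a group $\mathcal G$ carrying at least a fraction $128^{-d}$ of $\sum_B\Lambda(K_B,r)$.

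For $B\in\mathcal G$, choose $L_B\ge\max\{2,128^{-D}K_B\}$ records $a_{Bj}$, pairwise at least $128r$ apart, with $\Delta(x_B,a_{Bj})\le32r$. The same grouping of the near-optimal nodes supplies them, unless it gives only one record. In that case take $a^*(x_B)$ and a record at distance $128r\le\frac12$ from it.

Define
$$\mu_{\mathbf j}(x,a)=\max\Big\{\mu(x,a),\ \max_{B\in\mathcal G}\big(\mu^*(x_B)+r-\|x-x_B\|-\|a-a_{Bj_B}\|\big)\Big\}.$$
The peak of $B$ exceeds $\mu$ by at most $33r-\frac34\max\{\|x-x_B\|,\|a-a_{Bj_B}\|\}$. It therefore matters only on $U_B\times O_{Bj_B}$, where these sets are the open balls of radius $44r$ around $x_B$ and $a_{Bj_B}$. The $U_B$ are disjoint, as are the $O_{Bj}$ for each $B$. In particular $\mu_{\mathbf j}\in\mathcal N(\mu)$.

Put $s_B=r$. Let $P$ give $x_B$ mass $\theta\Lambda(K_B,r)/(Tr)$, where
$$\theta=\min\Big\{128^{-D}\theta_0,\ Tr\Big/\sum_{B\in\mathcal G}\Lambda(K_B,r)\Big\}.$$
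Place any remaining mass at distance $64r$ from one of these centers, hence outside all the $U_B$. Lemma 4 gives (15).

For the exponent, put $S_h=\sum_{\mathcal B_h}\sqrt{K_B}$. Take $T=\lceil4^hS_h^2\rceil$ along a sequence of $h$ attaining $d_\star$. Then (15) is at least $c\min\{1,\sigma\}T2^{-h}$, and $\frac1h\log_2T\to d_\star+2$. This gives the lower bound.

For the upper bound, note that $d_\star\ge2d$ and $\sum_{\mathcal B_h}K_B\le S_h^2$. By (14), Corollary 1 applies uniformly on $\mathcal N(\mu)$ with any $d_1=d_2>d_\star$. ∎

*Remark 3:* In our notation, the contextual zooming dimension is
$$d_z=\limsup_{h\to\infty}\frac1h\log_2\sum_{B\in\mathcal B_h}K_B.$$
For $\varepsilon=\infty$, the same proof, with $T=4^h\sum_{\mathcal B_h}K_B$, gives the exponent $(d_z+1)/(d_z+2)$. Cauchy–Schwarz shows that $\max\{d_z,2d\}\le d_\star\le d_z+d$.

Finally, fix $0\le d_0\le D$ and a constant $K_*$ that is large enough given $D$ and $d_0$. Let $\mathcal F$ be the class of instances satisfying Assumption 2 with near-optimality dimension $d_0$ and constant $K_*$. Put $\Lambda_B^\circ=\Lambda(r_B^{-d_0},r_B)$. Given $P$, call $B$ *resolved* if $TP(B)r_B\ge\Lambda^\circ_B$.

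*Theorem 4 (Minimax regret):* The following hold for all $T$ and $\varepsilon\in(0,\infty]$, with constants depending only on $d,D,d_0,K_*$. Algorithm 1 attains both orders.

(a) For uniform i.i.d. contexts, and also for adaptive contexts, the minimax regret over $\mathcal F$ has order
$$\min\Big\{T,\ T^{1-\frac1{d+d_0+2}}+T(\sigma^2/T)^{\frac1{2d+d_0+2}}\Big\}.$$

(b) If $d_0>0$, then for every law $P$ of i.i.d. contexts, the minimax regret over $\mathcal F$ has order
$$\Sigma(P)=\min\{T,1+\sigma\sqrt T\}+\sum_{B\text{ resolved}}\Lambda_B^\circ.$$

*Proof:* *A common lower bound.* Let $E$ be the product of $D$ copies of the two-piece self-similar subset of $[0,1]$ with ratio $2^{-D/d_0}$ and endpoints 0 and 1. For $d_0=0$, take $E=\{0,1\}^D$. For every $r\le1$, the set $E$ is covered by $Cr^{-d_0}$ cubes of side $r$. It also contains at least $\max\{2,cr^{-d_0}\}$ points that are pairwise at least $r$ apart.

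Put $\mu(x,a)=\frac12-\frac14\mathrm{dist}(a,E)$. By (14), $\mathcal N(\mu)\subseteq\mathcal F$ when $K_*$ is large enough.

Let $\mathcal G$ be a finite family of cells of positive mass whose enlargements $U_B=\{x:\mathrm{dist}(x,B)<r_B\}$ are disjoint. On $U_B$, put $s_B(x)=\beta_B(1-\mathrm{dist}(x,B)/r_B)$. For a small constant $\theta\le\frac14$, choose $\beta_B$ so that
$$T\int_{U_B}s_B\,dP=\theta\min\{\Lambda_B^\circ,TP(B)r_B\}.$$
Then $\beta_B\le\theta r_B$. Choose $r_B$-separated points $a_{Bj}\in E$ as above, and on $U_B$ set
$$\mu_{\mathbf j}(x,a)=\max\{\mu(x,a),\ \tfrac12+s_B(x)-\|a-a_{Bj_B}\|\}.$$
The peak exceeds $\mu$ by at most $s_B(x)-\frac34\|a-a_{Bj_B}\|$. This excess is nonpositive when $s_B(x)=0$ or $\|a-a_{Bj_B}\|\ge r_B/3$. So $\mu_{\mathbf j}$, extended by $\mu$, is 1-Lipschitz in each argument and lies in $\mathcal N(\mu)$. Apply Lemma 4 with $O_{Bj}$ the open ball of radius $r_B/3$ around $a_{Bj}$. The minimax regret is at least
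$$c\sum_{B\in\mathcal G}\min\{\Lambda_B^\circ,\ TP(B)r_B\}.\tag{16}$$

*Part (a).* The upper bound is Corollary 1. For the lower bound, let $r=2^{-h}$ be the largest dyadic scale not exceeding
$$\min\big\{1,\ \max\{T^{-1/(d+d_0+2)},(\sigma^2/T)^{1/(2d+d_0+2)}\}\big\}.$$
For uniform $P$, every cell of depth $h$ has $\Lambda^\circ_B\ge TP(B)r$. A fraction of at least $3^{-d}$ of these cells have disjoint enlargements. So (16) is at least $cTr$.

*Part (b).* If the whole cube is unresolved, then no cell is resolved and $\Sigma(P)=T$. Applying (16) to the whole cube settles this case. Otherwise the resolved cells form a finite rooted tree. From parent to child, $\Lambda^\circ$ grows by a factor between $2^{d_0/2}$ and $2^{d_0+1}$.

For the lower bound, select resolved cells greedily, deepest first, keeping their enlargements disjoint. A selected cell $B$ blocks at most $7^d$ cells at each depth not exceeding its own. By the geometric growth of $\Lambda^\circ$, the blocked cells have total cost at most $C\Lambda_B^\circ$. Thus (16) is at least $c\Sigma(P)$.

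For the upper bound, use $\Lambda_B\le C\Lambda_B^\circ$ and $\bar n_B=TP(B)$ in (10). Let $\mathcal L$ be the set of maximal unresolved cells. They partition the cube and have resolved parents, so $\sum_{B'\in\mathcal L}\Lambda^\circ_{B'}\le C\Sigma(P)$. All unresolved cells together contribute at most
$$2\sum_{B'\in\mathcal L}TP(B')r_{B'}\le C\Sigma(P).$$

For a resolved $B$, we have $TP(B)r_B\le\sum_{B'}\Lambda^\circ_{B'}r_B/r_{B'}$, summed over the $B'\in\mathcal L$ inside $B$. Also $\Lambda_B^\circ\le\Lambda^\circ_{B'}(r_{B'}/r_B)^{d_0/2}$. Apply (13) with $\vartheta=d_0/(2d_0+4)$ and use the subadditivity of $z^\vartheta$. The term of $B$ is then at most
$$C\sum_{B'\in\mathcal L,\ B'\subset B}\Lambda^\circ_{B'}(r_{B'}/r_B)^{d_0/4}.$$
Summing over $B$ gives at most $C\sum_{B'\in\mathcal L}\Lambda^\circ_{B'}\le C\Sigma(P)$. ∎

*Remark 4:* Theorem 3 and Remark 3 of [1] state regret of order $T^{(2-d_0)/(d(1+\zeta))}$, where $\zeta$ is a positive constant associated with the context space. With the values $d=\zeta=10$ used in [1] and $d_0=0$, this is $T^{1/55}$. By Theorem 4(a), the minimax regret in that case has order $T^{11/12}$ even without privacy. The order stated in [1] therefore needs a restriction beyond its Lipschitz and tree assumptions. We have not examined the supplement that contains its proof.

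## V. Examples

We report no experiments. The following examples are consequences of the theorems.

### A. Privacy Can Reverse the Order of Difficulty

Take $d=2$ and $D=4$, and consider
$$\mu_1=\tfrac12-\tfrac18\|x\|\,\|a\|,\qquad \mu_2=\tfrac12-\tfrac18\max\{a_2,a_3,a_4\}.$$
For $\mu_1$, about $4^{h-j}$ cells of depth $h$ have $\|x_B\|\asymp2^{-j}$, and each has $K_B\asymp16^j$. For $\mu_2$, every cell of depth $h$ has $K_B\asymp2^h$. Theorem 3 and Remark 3 give the following local minimax exponents.

| Instance | $d_z$ | $d_\star$ | No privacy | Fixed $\varepsilon<\infty$ |
|---|---|---|---|---|
| $\mu_1$ | 4 | 4 | $5/6$ | $5/6$ |
| $\mu_2$ | 3 | 5 | $4/5$ | $6/7$ |

The second instance is easier without privacy and harder with it. Privacy is cheap when the ambiguity between records is concentrated on few contexts. Similarly, $\mu_3=\frac12-\frac18\max\{a_3,a_4\}$ has $d_z=4$ and $d_\star=6$. Comparing it with $\mu_1$ shows that $d_z$ does not determine $d_\star$.

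### B. Comparison With Uniform Grids

Suppose $d_0=0$ and $\varepsilon$ is fixed. A uniform grid combined with [4] guarantees regret $\tilde O(T^{1-1/(2d+D+2)})$. Corollary 1 gives $O(T^{1-1/(2d+2)})$, so the record dimension leaves the exponent.

### C. Privacy Level

By Theorem 4(a), privacy changes the minimax regret by only a constant factor once $\sigma^2\le T^{-d/(d+d_0+2)}$. This holds for $\varepsilon\ge\frac d{d+d_0+2}\ln T+O(1)$.

## VI. Discussion

The algorithm needs the horizon and the smoothness constants, and its guarantees hold in expectation. Its constants grow with $d$ and $b$ and have not been optimized. A patient sends one short message, but the server publishes data for every open task.

Theorem 3 gives the exact upper growth exponent for each instance, but not matching constants at each horizon. Theorem 4(b) requires $d_0>0$. Our bounds also do not exploit a margin condition, so for finitely many arms with a favorable margin the bound of [3] can be smaller.

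## VII. Conclusion

For Lipschitz contexts and a weakly Lipschitz record tree of bounded branching, one locally private algorithm adapts to both the near-optimal records and the arrivals of patients. On cubes of records it attains the minimax regret up to constants at every privacy level. The cost of privacy is governed by the sum, over context cells, of the square root of the number of near-optimal nodes.
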